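# Balanced Clustering from Imprecise Comparisons of Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced clusters are often wanted for data whose distances can be compared roughly but not measured. We determine how much clustering quality this costs. The objective is the sum of $p$-th powers of metric distances to the representatives, for a fixed integer $p\ge1$. An algorithm may compare any two distances between data points and candidate representatives. The answer may be wrong whenever the two are within a known constant factor.

For $N=km$ points, we find $k$ clusters with sizes between $m-u$ and $m+u$ whose cost is $O(\min\{k,m/u\}^{1-1/p})$ times the exactly balanced optimum. For $k,m\ge2$ and $u\le m/24$ this order is optimal, even with exact comparisons and randomization. Thus equal-size $k$-median loses only a constant factor. Equal-size $k$-means loses $\Theta(\sqrt k)$, which drops to a constant under any fixed relative tolerance on the sizes.

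Choosing the representatives takes time exponential in $k$, or polynomially many calls to a distance-based approximation algorithm, whose ratio then multiplies the bound. Assigning points to given representatives takes polynomial time, with ratio $O(k^{1-1/p})$ under arbitrary lower and upper size bounds. Finally, preference lists alone, if accurate only within $1+\varepsilon$, force a ratio of $k^{\Omega(\varepsilon^2)}$ even for $p=1$.

## 1 Introduction

Many applications need clusters of comparable size, because each cluster is to receive a fixed share of staff, storage or attention. Banerjee and Ghosh [6] proposed a general framework for this task: draw a sample, cluster it, and then populate and refine the clusters under size constraints. For populating, they replaced the minimum cost flow of [7] by a stable marriage of points and clusters. That step consults the distances only by comparing them, so it applies unchanged across notions of similarity. It comes with no guarantee on cost. How good can a balanced clustering be if comparisons are all that it may use?

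Stable marriage itself can be far from optimal. It amounts to assigning the closest available pair first, and the example of Reingold and Tarjan [18] shows that this can lose a factor $\Omega(k^{\log_2(3/2)})$ in total distance (see also [12]). For squared distances the same example gives $\Omega(k^{2.16})$.

Other rules have been studied under the name of metric distortion. When $k$ agents each rank $k$ items, Anari, Charikar and Ramakrishnan [3] gave a deterministic $O(k^2)$ ratio for minimum cost matching, and an $\Omega(\log k)$ lower bound. Charikar et al. [11] recently obtained a sublinear bound. Constant ratios are known on the line [13], and when exact distances between the items are supplied [4].

For clustering without balancing constraints, rankings give no finite ratio, and positive results use extra representatives or distance queries [10]. Comparisons between arbitrary pairs of distances have been studied in data mining. Addanki, Galhotra and Saha [1] treat $k$-center and hierarchical clustering with noisy comparisons. Raychaudhury et al. [17] obtain constant ratios for $k$-median and $k$-means with $O(k\,\mathrm{polylog}\,N)$ representatives and no size constraints.

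In this paper, we allow comparisons between arbitrary point-to-candidate distances, with adversarial errors as in [1, 2]. We find the optimal ratio, up to constants, for clustering into exactly $k$ clusters of equal or nearly equal size. To our knowledge, the only previous guarantees in this model for general metrics were polynomial, already for $p=1$ with given representatives and exact comparisons. The model supplies more information than preference lists do, and we prove that under noise the extra information is necessary.

Several ingredients have earlier sources. Building a metric from shortest chains goes back to Frink [14]. Moving each point to its favorite candidate is from [4]. Thinning a trade-off curve geometrically, so as to serve all concave costs at once, is used by Goel and Post [15] and underlies $K$-divisibility in interpolation theory [9]. The lower bound for lists uses Riesz products, and is a finite form of the singular quasisymmetric maps of Beurling and Ahlfors [8].

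Section 2 states the results, and Section 3 treats sampling. Section 4 converts comparisons into a surrogate metric. Sections 5 and 6 choose the representatives and populate the clusters. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Overview

Let $\mathcal X$ be a set of $N$ data points and $\mathcal Y$ a set of $n$ candidate representatives in a metric space with distance $d$. Distinct elements may share a location. A clustering $\sigma$ is a partition $\{S_h\}_{h=1}^k$ of $\mathcal X$ together with representatives $\mu_h\in\mathcal Y$, not necessarily distinct. Writing $\sigma(x)=\mu_h$ for $x\in S_h$, its cost is

$$\mathbb L(\sigma)=\sum_{x\in\mathcal X}d(x,\sigma(x))^p .$$

Here $p$ is a fixed positive integer: $p=1$ gives $k$-median and $p=2$ gives $k$-means. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$.

The algorithm does not see $d$. It can compare elements of a linear order $\prec$ on $\mathcal X\times\mathcal Y$ that is **$\gamma$-accurate**:

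$$e\prec f\quad\Longrightarrow\quad d(e)\le\gamma\,d(f).$$

The integer $\gamma\ge1$ is known.

A comparator that is correct on ratios above $\gamma$, but need not be transitive, reduces to this model with polynomially many queries [2]. Compare all pairs, and sort by the number of times a pair is declared longer. If $d(e)>\gamma^2d(f)$, then $e$ beats $f$ and everything that $f$ beats. The resulting order is therefore $\gamma^2$-accurate.

When $N=km$, let $\mathrm{OPT}$ be the least cost of a clustering with all sizes equal to $m$. An **$\alpha$-solver** is a deterministic algorithm that finds such a clustering of cost at most $\alpha\,\mathrm{OPT}$, in any metric whose distances it is given. Trying all $\binom{n+k-1}{k}$ multisets of representatives, with a minimum cost flow for each, gives a $1$-solver. For an integer $0\le u<m$, put

$$T=\min\{k,\ m/u\},$$

with $T=k$ when $u=0$.

**Theorem 1** *Let $N=km$. From a $\gamma$-accurate order, a deterministic algorithm finds a clustering with all sizes in $[m-u,m+u]$ and cost*

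$$O\big(\gamma^{10p}\,\alpha\,T^{1-1/p}\big)\cdot\mathrm{OPT}.$$

*It uses $O(Nn+n^2\log n)$ comparisons, polynomially many calls to an $\alpha$-solver, and polynomial additional time.*

**Theorem 2** *Let $k$ representatives and feasible bounds $m_h^-\le|S_h|\le m_h^+$ be given. From a $\gamma$-accurate order, a deterministic polynomial-time algorithm finds an assignment that satisfies all the bounds and costs $O(\gamma^{10p}k^{1-1/p})$ times the best such assignment. It uses $O(kN+k^2\log k)$ comparisons.*

**Theorem 3** *Let $k,m\ge2$ and $0\le u\le m/24$. Consider any randomized algorithm that sees only a $1$-accurate order of all distances and returns $k$ clusters with sizes in $[m-u,m+u]$. On some Euclidean instance, its expected cost is $\Omega(T^{1-1/p})\cdot\mathrm{OPT}$. This holds both when the representatives are given and when they may be placed anywhere.*

A family of preference lists is $\gamma$-accurate if $d(v,w)\le\gamma\,d(v,w')$ whenever $v$ ranks $w$ before $w'$.

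**Theorem 4** *There is an absolute constant $c>0$ such that the following holds for $p=1$ and $0<\varepsilon\le1$. Suppose a randomized algorithm sees only $(1+\varepsilon)$-accurate lists, in which every point and candidate ranks all the others. Then its worst-case ratio is $\Omega(k^{c\varepsilon^2})$, both for equal-size clustering and for equal-size assignment to given representatives.*

Table 1 shows the two main cases.

| | $k$-median | $k$-means |
|---|---|---|
| Stable marriage | $\Omega(k^{0.58})$ | $\Omega(k^{2.16})$ |
| Best possible, sizes exactly $m$ | $\Theta(1)$ | $\Theta(\sqrt k)$ |
| Best possible, sizes $m\pm u$ | $\Theta(1)$ | $\Theta(\min\{\sqrt k,\sqrt{m/u}\})$ |

Table 1: Ratios from comparisons, for constant $\gamma$, $k,m\ge2$ and $u\le m/24$.

The algorithm has four steps.

**Step 1** *Sampling:* If no candidates are given, a small uniform sample serves as $\mathcal Y$.

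**Step 2** *Building a surrogate metric:* The comparisons yield a metric $D$ on $\mathcal Y$. It suffices to find one clustering that is good for all the truncations $\min\{D,s\}$ at once.

**Step 3** *Choosing the representatives:* Solutions for different truncations are linked, and one representative is taken from each chain of linked clusters.

**Step 4** *Populating the clusters:* Points are assigned along shortened augmenting paths, on which only a few points move.

## 3 Sampling

As in [6], balance makes a uniform sample sufficient. The following argument is standard.

**Lemma 1** *Fix an equal-size clustering whose representatives lie anywhere in the ambient space. With probability at least $1-\delta$, a sample of $\lceil2k\ln(k/\delta)\rceil$ independent uniform data points contains representatives that increase its cost by a factor of at most $3\cdot2^{p-1}$.*

**Proof:** Call $y\in S_h$ good if $d(y,\mu_h)^p$ is at most twice its average over $S_h$. Since $d(x,y)^p\le2^{p-1}(d(x,\mu_h)^p+d(y,\mu_h)^p)$, any good point gives the stated factor. At least half of $S_h$ is good, so each draw is good for $S_h$ with probability at least $1/(2k)$. A union bound over the clusters completes the proof. ∎

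With this sample as $\mathcal Y$, Theorem 1 holds with probability $1-\delta$ against the optimum over arbitrary representatives, including centroids. The exhaustive $1$-solver then takes time $(O(\log(k/\delta)))^k\,\mathrm{poly}(N)$.

## 4 Building a Surrogate Metric

### 4.1 The metric

The order does not determine the distances. However, there is a single metric that grows along the order at least as fast, up to a constant, as every metric compatible with it.

**Lemma 2** *Let $e_1,e_2,\ldots$ list the pairs of distinct elements of $\mathcal Y$, and let $\gamma_0,\Gamma\ge1$ be integers. In polynomial time one can compute an integer-valued metric $D$ on $\mathcal Y$ with the following property. Let $\rho$ be any metric with $\rho(e_i)\le\gamma_0\rho(e_j)$ for $i\le j$, and with $\max_e\rho(e)\le\Gamma\min_e\rho(e)$. Then for all pairs $e,f$,*

$$\rho(f)\le24\gamma_0^3\,\max\Big\{1,\frac{D(f)}{D(e)}\Big\}\,\rho(e).\tag{1}$$

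**Proof:** Put $C=2\gamma_0$. We assign weights $q$ in order, starting with $q(e_1)=1$. For $j\ge2$, consider the paths that use only $e_1,\ldots,e_{j-1}$ and join the two ends of some $e_l$ with $l\ge j$. Let $\ell_j$ be the least weight of such a path, or $\infty$ if there is none. Set

$$q(e_j)=\min\{\Gamma q(e_{j-1}),\ C\ell_j\}.$$

The weights are nondecreasing, since a path counted in $\ell_j$ either uses $e_{j-1}$ or is counted in $\ell_{j-1}$. They are integers with polynomially many bits.

Let $D$ be the shortest-path metric of $q$. A path joining the ends of $e_j$ either uses a pair of index at least $j$ or has weight at least $\ell_j$. Hence

$$q/C\le D\le q.\tag{2}$$

Fix $i$, and put $Q=q(e_i)$ and $\theta=\gamma_0\rho(e_i)/Q$. Every pair before $e_i$ has $\rho$-length at most $\theta Q$. We show by induction on $j\ge i$ that

$$\rho(e_j)\le12\gamma_0\theta\,q(e_j).\tag{3}$$

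This is clear for $j=i$. If $q(e_j)=\Gamma q(e_{j-1})$, it follows from $\rho(e_j)\le\Gamma\rho(e_{j-1})$.

Otherwise, take a path of weight $\ell_j=q(e_j)/C$ joining the ends of some $e_l$ with $l\ge j$. Call an edge of the path large if its index is at least $i$, and small otherwise. By induction, the large edges have total $\rho$-length at most $12\gamma_0\theta\ell_j=6\theta q(e_j)$.

Cut each maximal run of small edges into blocks, closing a block as soon as its weight reaches $Q/C$. Without its last edge, a block has weight below $Q/C$. By (2), the ends of this shortened block either coincide or form a pair of weight below $Q$, which precedes $e_i$. So the ends of the whole block are within $\rho$-distance $2\theta Q$.

There are at most $\ell_j/Q$ large edges, and hence at most $\ell_j/Q+1$ runs. The number of blocks is therefore at most

$$C\ell_j/Q+\ell_j/Q+1\le3q(e_j)/Q.$$

The triangle inequality gives $\rho(e_l)\le12\theta q(e_j)$. Since $\rho(e_j)\le\gamma_0\rho(e_l)$, this proves (3).

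Inequalities (2) and (3) give (1) when $f$ does not precede $e$. When it does, $\rho(f)\le\gamma_0\rho(e)$. ∎

The slack $C$ absorbs the factor $\gamma_0$ lost in each induction step. This is why the errors do not accumulate across scales.

### 4.2 Truncated costs

Let $\bar x$ be the candidate $y$ for which $(x,y)$ comes first in $\prec$. We regard $x$ as located at $\bar x$ whenever distances are measured in $D$. For $s>0$ define

$$\mathrm{cost}_s(\sigma)=\sum_x\min\{D(\bar x,\sigma(x)),\,s\}^p .$$

**Lemma 3** *Given $\beta\ge1$ and a $\gamma$-accurate order, one can compute an integer-valued metric $D$ on $\mathcal Y$ with the following property. If clusterings $\sigma,\sigma^*$ satisfy $\mathrm{cost}_s(\sigma)\le\beta\,\mathrm{cost}_s(\sigma^*)$ for all $s>0$, then $\mathbb L(\sigma)=O(\gamma^{10p}\beta)\,\mathbb L(\sigma^*)$. The computation takes polynomial time and $O(Nn+n^2\log n)$ comparisons.*

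**Proof:** We may assume $n\ge2$. Let $\omega(y)=\min_xd(x,y)$, and define a pseudometric on $\mathcal Y$ by

$$\rho(y,y')=d(y,y')+\omega(y)+\omega(y')\qquad(y\ne y').$$

Since $d(x,\bar x)\le\gamma d(x,y)$ for all $x,y$, we have

$$\rho(\bar x,y)\le4\gamma\,d(x,y),\qquad d(x,y)\le d(x,\bar x)+\rho(\bar x,y).\tag{4}$$

*Ordering the pairs of candidates.* Let $z(y)$ be the point $x$ for which $(x,y)$ comes first. For each pair $\{y,y'\}$, fix one end $y$, and let its key be the later of $(z(y),y)$ and $(z(y),y')$.

Let $w$ be the larger of these two distances. The key has length in $[w/\gamma,w]$. Also $\rho(y,y')\le4w$, and $w\le\gamma\omega(y)+d(y,y')\le\gamma\rho(y,y')$. So sorting the pairs by their keys gives an order that is accurate for $\rho$ within $\gamma_0=4\gamma^3$. This uses the stated number of comparisons.

Put $\kappa=24\gamma_0^3$ and $\beta_0=2\kappa^p\beta$. Obtain $D$ from Lemma 2 with $\Gamma=\lceil2\beta_0N\rceil+1$.

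*Clipping.* Let $Z=\sum_x\rho(\bar x,\sigma^*(x))^p$, and take any $\lambda>0$ with $N\lambda^p\ge Z$. On pairs of distinct candidates, set $\rho'=\min\{\max\{\rho,\lambda\},\Gamma\lambda\}$. This is a metric satisfying the hypotheses of Lemma 2. Define

$$\phi(t)=\min_e\ \rho'(e)^p\big(1+t/D(e)^p\big).$$

By (1), $\kappa^{-p}\rho'(f)^p\le\phi(D(f)^p)\le2\rho'(f)^p$ for every pair $f$.

The function $\phi$ is positive, concave and increasing. Interpolate linearly through the origin and the points $(D(f)^p,\phi(D(f)^p))$, and continue as a constant. The result is concave and nondecreasing, so it is a nonnegative combination of functions $t\mapsto\min\{t,s^p\}$. The hypothesis on $\sigma$ therefore gives

$$\sum_x\rho'(\bar x,\sigma(x))^p\le\beta_0\sum_x\rho'(\bar x,\sigma^*(x))^p\le\beta_0(Z+N\lambda^p)\le2\beta_0N\lambda^p .$$

*Removing the clipping.* The right side is below $(\Gamma\lambda)^p$. Hence no term on the left was clipped from above, and the bound also holds with $\rho$ in place of $\rho'$ on the left. Letting $N\lambda^p$ decrease to $Z$ gives $\sum_x\rho(\bar x,\sigma(x))^p\le2\beta_0Z$. By (4),

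$$\mathbb L(\sigma)\le2^{p-1}\big(\gamma^p+2\beta_0(4\gamma)^p\big)\,\mathbb L(\sigma^*).$$

As $\kappa=O(\gamma^9)$, the lemma follows. ∎

### 4.3 A geometric sequence of solutions

The next lemma will be applied both to clusterings and to matchings. In either case a solution is a list of pairs, and $\mathrm{cost}_s$ sums $\min\{D,s\}^p$ over them. Let $K(s)$ be the least $\mathrm{cost}_s$ of a feasible solution. The **weight** of a set of pairs is its sum of $D^p$.

**Lemma 4** *Polynomially many calls to an $\alpha$-approximation for $K(s)$ yield feasible solutions $\sigma_0,\ldots,\sigma_J$, a division of the pairs of each into short and long ones, and numbers $a_j,b_j$, such that:*

1. *the short pairs of $\sigma_j$ have weight at most $a_j$, and at most $b_j$ pairs are long;*
2. *$a_{j+1}\ge2a_j$, $\ b_{j+1}\le b_j/2$, and $b_J=0$;*
3. *for every $s>0$, some $j$ has $a_j+s^pb_j\le2^{p+1}\alpha K(s)$.*

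**Proof:** Solve the problem for $s'=1,2,4,\ldots,S$, where $S$ exceeds the diameter of $D$. In the solution for $s'$, call a pair short if its length is below $s'$. Record the weight $a$ of the short pairs and the number $b$ of long pairs. Then $a+(s')^pb\le\alpha K(s')$.

For $1\le s\le S$, the record with $s'\in[s,2s)$ satisfies $a+s^pb\le2^p\alpha K(s)$. For $s<1$ the first record does so, since it has $a=0$ and $K(s)=s^pK(1)$. For $s>S$ the last record does so, since it has $b=0$ and $K(s)=K(S)$.

Round each positive $a$ and $b$ up to a power of two. Keep one copy of each coordinatewise minimal record, and sort these by $a$. The three properties follow. ∎

## 5 Choosing the Representatives

Different truncations may call for different representatives. Equal sizes allow us to reconcile them. Here $K(s)$ is the optimum over equal-size clusterings.

**Lemma 5** *With polynomially many calls to an $\alpha$-solver, one can find $k$ representatives such that, for every $s>0$, some equal-size assignment to them has $\mathrm{cost}_s=O(\alpha)K(s)$.*

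**Proof:** Each $\min\{D,s\}$ is a metric, so Lemma 4 applies and gives $\sigma_0,\ldots,\sigma_J$.

For $l<J$, form a bipartite multigraph between the clusters of $\sigma_l$ and those of $\sigma_{l+1}$, with one edge for each data point. The length of an edge is the $D$-distance between the representatives of its two clusters. Call the edge bad if its point is in a long pair of either solution, and good otherwise. There are at most $2b_l$ bad edges. The good edges have weight at most $2^{p-1}(a_l+a_{l+1})\le2^pa_{l+1}$.

The multigraph is $m$-regular, so it splits into $m$ perfect matchings. By Markov's inequality, one of them has at most $6b_l/m$ bad edges and good weight at most $3\cdot2^pa_{l+1}/m$. Choose such a matching for each $l$.

These matchings link the clusters into $k$ chains. From each chain, take the representative just after its last bad edge. If it has no bad edge, take its first representative.

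Fix $j$, and assign each cluster of $\sigma_j$ to the representative taken from its chain. At most $\sum_{l\ge j}6b_l/m\le12b_j/m$ chains have a bad edge at an index $l\ge j$. Their points, together with the points in long pairs of $\sigma_j$, contribute at most $13b_js^p$ to $\mathrm{cost}_s$.

In every other chain, the chosen representative is joined to that of $\sigma_j$ by good edges of index below $j$. By Minkowski's inequality, the $p$-th root of the cost of the remaining points is at most

$$a_j^{1/p}+\sum_{l<j}(3\cdot2^pa_{l+1})^{1/p}=O(a_j^{1/p}).$$

The total is $O(a_j+s^pb_j)$, and property 3 of Lemma 4 completes the proof. ∎

## 6 Populating the Clusters

### 6.1 Overview

The assignment in Lemma 5 depends on $s$, and we need one that serves every $s$. Consider an augmenting path through $t$ clusters. Shifting a point at every cluster creates $t$ new pairs, which is expensive for small $s$. Sending a single point the whole way can multiply the weight by about $t^{p-1}$, which is expensive for large $s$. We shift only every $g$-th point, and choose $g$ to balance the two losses.

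We state the procedure for matchings. Red and blue elements are located at members of $\mathcal Y$, with at least as many blues as reds. One color is divided into at most $k$ groups, and the members of a group share a location. In our applications the groups are the slots of the clusters. Now $K(s)$ is the least $\mathrm{cost}_s$ of a matching that covers all reds. It can be computed exactly in polynomial time.

### 6.2 Exact sizes

**Algorithm 1** `relay`

**Input:** The reds, the blues, the metric $D$, and an integer $g\ge1$.

**Output:** A matching $M$ covering all reds.

1. Apply Lemma 4 with $\alpha=1$. Let $E_j$ be the set of short pairs of $\sigma_j$.
2. Put $F_{-1}=\emptyset$. For $j=0,\ldots,J$, the *paths of stage $j$* are the components of $F_{j-1}\triangle E_j$ that are augmenting paths for $F_{j-1}$. Augment along all of them to obtain $F_j$.
3. While a path has two vertices in the same group, delete everything between them and one of the two. Never delete an end of the path.
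4. Put $M=\emptyset$ and go through the stages in increasing order. Apply a *forward shift* to each path $r_0,v_1,r_1,\ldots,r_{t-1},v_t$, where the $r_i$ are red. Its *relays* are $r_0,r_g,r_{2g},\ldots$. Each relay takes the old $M$-partner of the next relay, and the last relay takes $v_t$.

**Lemma 6** *With $g=\lceil k^{1/p}\rceil$, `relay` returns a matching that covers all reds and satisfies $\mathrm{cost}_s(M)=O(k^{1-1/p})K(s)$ for every $s>0$.*

**Proof:** Stage $j$ has at least $|E_j|-|F_{j-1}|$ paths, so $|F_j|\ge|E_j|$. Thus $F_j$ leaves at most $b_j$ reds uncovered, and $F_J$ leaves none. Consequently,

$$\text{the stages after }j\text{ have at most }b_j\text{ paths in total.}\tag{5}$$

The paths of stage $j$ are vertex-disjoint and lie in $E_0\cup\dots\cup E_j$. Their weight is therefore at most $2a_j$.

Step 3 preserves the ends of a path and the alternation of colors. The new distances between consecutive vertices form a subsequence of the old ones, because group members share a location. After this step, each path has at most $k$ vertices of each color.

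Let $M_j$ be the matching after stage $j$. By induction, it covers the same vertices as $F_j$. Indeed, the interior vertices of a stage-$j$ path are covered by $F_{j-1}$ and its two ends are not. So the shift is well defined and adds exactly those ends.

Call the part of a path from one relay to the next, or from the last relay to the end, a *leg*. A leg has at most $2g$ edges. By convexity, the $p$-th powers of the leg lengths in stage $j$ sum to at most $(2g)^{p-1}\cdot2a_j$.

Each new pair has length at most that of its leg plus that of the old pair whose blue it takes, if there is one. Distinct new pairs use distinct legs and replace distinct old pairs. Write $\|M\|$ for the $p$-th root of the weight of $M$. Minkowski's inequality gives

$$\|M_j\|\le\|M_{j-1}\|+\big((2g)^{p-1}\,2a_j\big)^{1/p}.\tag{6}$$

Since the $a_j$ grow geometrically, $\|M_j\|^p=O(g^{p-1}a_j)$.

By (5), at most $b_j\lceil k/g\rceil$ pairs are created after stage $j$. Each contributes at most $s^p$, and every other pair of $M$ belongs to $M_j$. Hence, for every $j$,

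$$\mathrm{cost}_s(M)\le O(g^{p-1}a_j)+s^pb_j\lceil k/g\rceil=O(k^{1-1/p})\,(a_j+s^pb_j).$$

Property 3 of Lemma 4 completes the proof. ∎

### 6.3 Approximate sizes

Now let the reds be $km$ points, and let the blues be $k$ groups of $m$ slots. A tolerance on the sizes allows us to discard the middle of a long path. Later stages have fewer paths, and we give them the first claim on the tolerance.

**Lemma 7** *For $1\le u<m$, one can find in polynomial time an assignment with all sizes in $[m-u,m+u]$ and $\mathrm{cost}_s=O((m/u)^{1-1/p})K(s)$ for every $s>0$.*

**Proof:** Put $g=\lceil(m/u)^{1/p}\rceil$ and run Steps 1–3. We then mark some slots. A slot is *blocked* if it is marked or if its group already has $u$ marks.

Scan the paths in decreasing order of stage. If a path has at most one unblocked slot, leave it whole. Otherwise, mark its first and last unblocked slots $v_h$ and $v_i$, and replace the path by two pieces:

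- the *head* $r_0,\ldots,r_{h-1},v_h'$, where $v_h'$ is a new slot in the cluster of $v_h$;
- the *tail* $v_i,r_i,\ldots,v_t$.

New slots take no part in the marking. A blocked slot stays blocked, so no slot is marked twice. A path visits each group at most once, so no group receives more than $u$ marks.

Now process the stages in increasing order. In each stage, first apply forward shifts to the whole paths and the heads. Then apply a *backward shift* to each tail. Its relays are the slots $v_i,v_{i+g},\ldots$ of index below $t$. The point in each relay moves to the next relay, and the point in the last relay moves to $v_t$. This leaves $v_i$ empty. If $i=t$, nothing moves and $v_t$ stays empty.

*Feasibility.* As before, the reds assigned after stage $j$ are those covered by $F_j$. We must check that the relays of a stage-$j$ tail are occupied. They are covered by $F_{j-1}$, so one of them can be empty only if it began a tail in an earlier stage. Earlier stages are scanned later. By then $v_i$ is marked, and the other slots of this tail are already blocked. So none of them begins an earlier tail.

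At the end, each head has added one point to the cluster of its marked slot, and each tail has removed one from the cluster of its marked slot. All sizes therefore lie in $[m-u,m+u]$.

*Cost.* Inequality (6) holds with its last term doubled, since the same argument applies to each of the two rounds of shifts. Thus $\|M_j\|^p=O(g^{p-1}a_j)$ still holds.

Consider the moment when stage $l\ge1$ has just been scanned. By (5), there are at most $2b_{l-1}$ marks. A group with $c$ marks has at most $cm/u$ blocked slots, so at most $2b_{l-1}m/u$ slots are blocked. Count each $v_h'$ as $v_h$. Then all slots retained in stage $l$ are blocked, except possibly one per path. As these paths are disjoint, stage $l$ retains at most $3b_{l-1}m/u$ slots.

The stages after $j$ thus retain at most $6b_jm/u$ slots, in at most $2b_j$ pieces. They create at most $6b_jm/(ug)+2b_j$ pairs. The cost is $O((m/u)^{1-1/p})(a_j+s^pb_j)$ for every $j$, and Lemma 4 completes the proof. ∎

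### 6.4 Combining the steps

**Proof of Theorem 1:** Compute $D$ by Lemma 3, with $\beta$ a sufficiently large constant times $\alpha T^{1-1/p}$. Choose representatives by Lemma 5, and place $m$ slots at each. Assign the points by Lemma 6 if $T=k$, and by Lemma 7 otherwise. For every $s$, the result has $\mathrm{cost}_s$ at most $\beta$ times that of any equal-size clustering. Apply Lemma 3 with $\sigma^*$ optimal. No comparisons are made after $D$ is built. ∎

**Proof of Theorem 2:** Let $\mathcal Y$ be the given representatives. Compute $D$ by Lemma 3, with $\beta$ a sufficiently large constant times $k^{1-1/p}$. Give cluster $h$ exactly $\min\{m_h^+,N\}$ slots, and call $m_h^-$ of them mandatory.

Apply Lemma 6 twice. The first time, the points are red and all slots are blue. The second time, the mandatory slots are red and the points are blue. An optimal assignment $\sigma^*$ supplies a feasible matching for both problems. So both outputs have $\mathrm{cost}_s=O(k^{1-1/p})\,\mathrm{cost}_s(\sigma^*)$ for all $s$.

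The Mendelsohn–Dulmage theorem [16] states that the union of two bipartite matchings contains a matching that covers the left vertices of the first and the right vertices of the second. It can be found in polynomial time. Here it covers all points and all mandatory slots, so it respects all the bounds. Its $\mathrm{cost}_s$ is at most the sum of the two costs, and Lemma 3 applies. ∎

## 7 Lower Bounds

### 7.1 Stable marriage

We recall the example of [18]. Start with a point and a representative of quota one, at distance $1$ on a line. Repeatedly place two copies side by side, with a gap slightly smaller than the span of a copy. After $i$ rounds there are $k=2^i$ representatives, and the optimum is at most $k$.

Stability forces the pairs across the gaps to be matched, in increasing order of gap size. The two extreme elements are left to each other, at a distance arbitrarily close to $3^i$. The ratio is $\Omega(k^{p\log_23-1})$, as in Table 1.

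### 7.2 The trade-off is optimal

**Proof of Theorem 3:** Let $t=\min\{k,\lfloor m/(12u)\rfloor\}$, with $t=k$ if $u=0$. Then $t\ge2$ and $t\ge T/24$. Put $\Delta=\lfloor m/2\rfloor$.

Take positions $1,\ldots,t$. Place $m+\Delta$ points at the first, $m-\Delta$ at the last, and $m$ at each of the others. Place the remaining $(k-t)m$ points at one remote position. If representatives are given, put one at each of $1,\ldots,t$ and the rest at the remote position.

We use two Euclidean metrics. In the first, the positions are the integers $1,\ldots,t$ on a line, and the remote position is far along that line. In the second, they are the vertices of a regular simplex of side $1$, and the remote position is far away and equidistant from them. An order sorted by the first metric is $1$-accurate for both. The two optima are at most $(t-1)m/2$ and $m/2$, respectively.

It suffices to show that, for every admissible partition, the sum of its two ratios is $\Omega(t^{1-1/p})$. This is clear if a cluster mixes remote and other points. Otherwise, the points at $1,\ldots,t$ form at most $tm/(m-u)\le2t$ clusters.

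Replace the representative of each cluster by a uniformly random member. In either metric, the expected cost is at most $2^p$ times the cost with any other representatives. So it is enough to treat representatives that lie at positions and are the same in both metrics.

For $i<t$, there are $im+\Delta$ points at positions at most $i$. The number of points assigned to those positions is within $2tu\le m/6$ of a multiple of $m$. Since $m/3\le\Delta\le m/2$, at least $m/6$ points cross this cut. The total displacement on the line is therefore at least $(t-1)m/6$.

Let $Hm/6$ be the number of displaced points. The ratio in the simplex is at least $H/3$. By convexity, the ratio on the line is at least $\frac13((t-1)/H)^{p-1}$. One of the two is at least $\frac13(t-1)^{1-1/p}$. ∎

### 7.3 Imprecise preference lists

**Proof of Theorem 4:** We may assume $k\ge3$. Put $L=\lfloor\log_3k\rfloor$ and $\eta=\varepsilon/100$. On the circle $\mathbb R/\mathbb Z$, let $\nu_\pm$ be the probability measures with densities

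$$w_\pm(x)=\prod_{j=0}^{L-1}\big(1\pm\eta\cos(2\pi3^jx)\big).$$

Let $d_\pm(x,y)$ be the smaller $\nu_\pm$-measure of the two arcs between $x$ and $y$.

*The metrics admit the same lists.* Consider two adjacent arcs of ordinary length $\ell\le1/2$. Let $i$ be least with $3^i\ell\ge1$. Over the union of the arcs, the logarithm of the product of the factors with $j<i$ varies by at most

$$2\ell\sum_{j<i}4\pi\eta3^j\le12\pi\eta.$$

The product of the remaining factors equals

$$1\pm\sum_{i\le j<L}\eta\cos(2\pi3^jx)\prod_{i\le l<j}\big(1\pm\eta\cos(2\pi3^lx)\big).$$

The $j$-th summand has only frequencies of modulus at least $3^j/2$. The absolute values of its Fourier coefficients sum to at most $\eta2^{j-i}$. Its integral over any arc is thus at most $\eta2^{j-i}3^{-j}$ in absolute value, and these bounds sum to at most $3\eta\ell$. So the measures of the two arcs differ by a factor of at most

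$$e^{12\pi\eta}\,\frac{1+3\eta}{1-3\eta}\le1+\varepsilon.$$

If $y'$ is at ordinary distance at least $\ell$ from $x$, then each arc from $x$ to $y'$ contains an arc of length $\ell$ starting at $x$. Two facts follow. Lists sorted by ordinary distance are $(1+\varepsilon)$-accurate for both metrics. Also, the ordinary shorter arc from $x$ to $y$ has $\nu_\pm$-measure at most $2d_\pm(x,y)$.

*The measures are nearly disjoint.* Let $A=\{w_+<w_-\}$ and $\delta=\nu_+(A)+\nu_-(A^c)$. Then

$$\delta=\int\min\{w_+,w_-\}\le\Big(\int w_+w_-\Big)^{1/2}=(1-\eta^2/2)^{L/2}.$$

The last equality holds because no nonempty signed sum of distinct powers of $3$ vanishes. The function $w_+-w_-$ is a nonzero trigonometric polynomial of mean zero and degree below $3^L/2$. Up to finitely many points, $A$ is therefore a union of $k'$ separated arcs, where $1\le k'\le k$.

*The instance.* Put a point at the start of each of these arcs and a representative of quota one at its end. Add $k-k'$ coincident point–representative pairs. Matching along $A$ costs at most $\delta$ in $d_+$. Matching along $A^c$ costs at most $\delta$ in $d_-$.

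Now take any pairing of the $2k$ elements, and draw the ordinary shorter arc of each pair. The parity of the number of arcs covering a location changes exactly at the ends of the arcs of $A$. So the drawn arcs cover $A$ or $A^c$. In the first case the pairing costs at least $\nu_-(A)/2\ge(1-\delta)/2$ in $d_-$. In the second it costs at least that much in $d_+$.

In one of the two metrics, the expected ratio is thus at least $\max\{1,(1-\delta)/(4\delta)\}=\Omega(k^{c\varepsilon^2})$.

For clustering, let all $2k$ elements be both data points and candidates, and put $m=2$. The best cost of a cluster is the distance between its two members, so the same argument applies. ∎

### 7.4 The role of equal sizes

Theorem 2 allows arbitrary size bounds, whereas the benchmark in Theorem 1 is exactly balanced. Some such restriction is needed when representatives are to be chosen.

Let $k\ge3$ and $N=(k+1)m-1$, and require only $|S_h|\ge m$. Take $k$ candidate positions holding $m,\ m-1,\ 2m,\ m,\ldots,m$ points. The first two are at distance $1$, and all other distances equal $\Lambda\ge1$. One order is $1$-accurate for every $\Lambda$, and the optimum is always at most $m-1$.

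An algorithm with a finite ratio can therefore never use a distance $\Lambda$. It must put the first $2m-1$ points in a single cluster, at cost at least $m-1$. For $\Lambda=1$ the optimum is at most $1$. Hence no ratio depending only on $k$ is possible against this benchmark.

## 8 Conclusion

Comparisons with any known constant error determine an equal-size clustering up to a factor $\Theta(k^{1-1/p})$. With a small tolerance $u$ on the sizes, the factor becomes $\Theta(\min\{k,m/u\}^{1-1/p})$. The comparison-based approach to populating in [6] can therefore be given optimal guarantees. Under noise, this requires information beyond preference lists, and $O(k^2\log k)$ comparisons between different lists suffice.

The results are theoretical, and the constants are large. Theorem 2 runs in polynomial time. Theorem 1 does so only when given a polynomial-time solver for the problem with known distances, such as the logarithmic approximations that tree embeddings provide for capacitated $k$-median [5]. We have not determined the best dependence on $\gamma$, the exact exponent in Theorem 4, or the best ratio obtainable from error-free preference lists of points and representatives over each other.
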